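\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\Vor}{\mathrm{Vor}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sample Complexity of Multicalibration with Few Groups}
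\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many groups it takes for batch multicalibration to reach its worst-case sample exponent. Collina, Lu, Noarov and Roth showed that multicalibration error $\eps$ costs $\Theta(\eps^{-2})$ samples with constantly many binary groups and $\widetilde\Theta(\eps^{-3})$ samples with order $\log^4(1/\eps)$ of them, and asked what happens in between. We prove that, for polynomially bounded $k$, the minimax sample complexity with $k$ binary groups is $\eps^{-3+o(1)}$ if and only if $k=\omega(\log(1/\eps))$. For $k=c\log_2(1/\eps)$ with $c\ge2$, the exponent lies between $3-O(c^{-1/2})$ and $3-\widetilde\Omega(c^{-2})$. For $k\le\log_3(1/\eps)$, the sample complexity is exactly $\Theta(2^k\eps^{-2})$, so estimating a separate mean on every intersection of groups is optimal. The lower bounds hold for randomized predictors.

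To show that the logarithmic threshold cannot be lowered, we prove a weight lower bound for threshold functions: an exponentially long chain of nested halfspaces on any subset of the Boolean cube has exponentially small margin. The proof is variational and uses a reverse Minkowski inequality for lattices.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Batch multicalibration.}
A predictor is \emph{multicalibrated} \cite{HKRR18} for a family $G$ of binary groups if it is unbiased conditionally on its own prediction and on membership in any one group. For a randomized predictor $Q$ and a distribution $P$ of contexts $X$ and labels $Y\in[0,1]$, the error is the largest Expected Calibration Error (ECE) on a group:
\[
\MC_P(Q;G):=\max_{g\in G}\sum_v\bigl|\E[g(X)\,Q_X(v)\,(v-Y)]\bigr|.
\]
We write $\SC(\eps,k)$ for the number of i.i.d.\ samples needed to reach error $\eps$, in the worst case over distributions and over families of $k$ binary groups.

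\paragraph{Prior work on sample complexity.}
Two upper bounds are known. The groups cut the domain into at most $2^k$ cells, and estimating the mean of each cell takes $O(2^k\eps^{-2})$ samples. Converting the online algorithm of \cite{NRRX25} to the batch setting takes $\widetilde O(\eps^{-3}\log(2k))$ samples \cite{CLNR26a}. The two bounds cross near $k=\log_2(1/\eps)$.

Collina, Lu, Noarov and Roth \cite{CLNR26a} proved a lower bound of $\Omega(\eps^{-3}/\log^3(1/\eps))$ using $O(\log^4(1/\eps))$ groups. They note that the Walsh family from their online lower bound \cite{CLNR26b}, of size $O(\log^3(1/\eps))$, can be used instead. They leave open the joint dependence on $\eps$ and $k$, and in particular the transition between the two upper bounds. That transition happens at small values of $k$, so it concerns the common situation in which the groups are a short list of attributes.

\paragraph{Our contributions.}
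The question of this paper is:
\begin{center}
\emph{How many groups does it take to force the cubic rate?}
\end{center}
We show that $\omega(\log(1/\eps))$ groups are sufficient and necessary. One might guess that $\SC(\eps,k)$ is simply the smaller of the two known upper bounds. We prove that this is correct, up to a constant factor, for $k\le\log_3(1/\eps)$. We also prove that it is wrong by a power of $\eps$ at $k=c\log_2(1/\eps)$, for every constant $c\ge1$. Table~\ref{tab:rates} summarizes the results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Number of groups & Previously known & This paper\\
\hline
$k\le\log_3(1/\eps)$ & $\Omega(\eps^{-2})$ and $O(2^k\eps^{-2})$ & $\Theta(2^k\eps^{-2})$\\
\hline
$k=c\log_2(1/\eps)$, $c$ a large constant & $\Omega(\eps^{-2})$ and $\widetilde O(\eps^{-3})$ & $\eps^{-3+c^{-\Theta(1)}}$\\
\hline
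$\omega(\log(1/\eps))\le k\le\eps^{-O(1)}$ & $\widetilde\Theta(\eps^{-3})$ once $k\gtrsim\log^3(1/\eps)$ & $\eps^{-3+o(1)}$ throughout\\
\hline
\end{tabular}
\caption{Minimax sample complexity of mean ECE multicalibration with $k$ binary groups.}
\label{tab:rates}
\end{table}

\subsection{Our Results}

Let $L:=\log_2(1/\eps)$.
\begin{enumerate}
\item \textbf{The cellwise learner is optimal for few groups (Theorem~\ref{thm:cells}).}
For $1\le k\le\log_3(1/\eps)$ we have $\SC(\eps,k)=\Theta(2^k\eps^{-2})$. At the top of this range the exponent is already $2+\log_32\approx2.63$. The hard groups are the binary digits of an integer.

\item \textbf{A nearly cubic lower bound with logarithmically many groups (Theorem~\ref{thm:lower}).}
For $c\ge2$,
\[
\SC(\eps,\lfloor cL\rfloor)=\Omega\bigl(\eps^{-3+60/\sqrt c}/L\bigr).
\]

\item \textbf{A subcubic upper bound with logarithmically many groups (Theorem~\ref{thm:upper}).}
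There is a universal constant $C$ such that, for $c\ge2$,
\[
\SC(\eps,\lfloor cL\rfloor)\le (cL)^{C}\,\eps^{-3+1/(Cc^2\log^4c)}.
\]
With the previous item, this locates the threshold for the cubic exponent (Corollary~\ref{cor:threshold}).
\end{enumerate}
In the last two items $c$ may depend on $\eps$. They therefore also address the stricter goal of a cubic lower bound up to polylogarithmic factors: $O(L^3)$ groups give $\Omega(\eps^{-3}/L)$, and any bound of the form $\eps^{-3}/L^{O(1)}$ needs at least $L^{3/2-o(1)}$ groups.

\subsection{Lower Bound Proof Overview}

\paragraph{Step 1: Separated thresholds force many samples.}
As in \cite{CLNR26a}, the regression function is increasing on $m$ contexts. Suppose every threshold on these contexts is sign-represented by a combination of groups, with total weight $W$. If $mW\lesssim1/\eps$, a multicalibrated predictor must keep the $m$ contexts in essentially separate buckets. Marginal calibration then requires most of the $m$ means to accuracy $O(\eps)$, which costs $m/\eps^2$ samples. The weight limits how large $m$ can be, and causes no further loss.

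\paragraph{Step 2: Large weights save groups.}
Earlier constructions approximate every threshold uniformly, with $W=O(\log m)$. We need only the correct sign, and we allow $W$ to be a small power of $m$. For the $r$ binary digits of an integer, the obvious representation has weight $2^r$, but half of the thresholds can be represented with weight $O((3/2)^r)$. This gives $mW=O(3^r)$ and the first result. For the second, we use base $2^\ell$ and spend $O(\ell^3)$ groups on each digit. Every digit multiplies $m$ by $2^\ell$ and multiplies $W$ by only $4$.

\subsection{Upper Bound Proof Overview}

\paragraph{Step 1: Short chains allow coarse predictions.}
Against a fixed family of calibration tests, a forecaster can usually hedge between two points of a coarse grid. It needs a fine grid inside a coarse interval only when, at some context, the tests change sign exactly once, in that interval and by a noticeable amount. Choosing one such context per interval produces a \emph{chain}: a sequence of points of $\{0,1\}^k$ whose prefixes are cut off by halfspaces with noticeable margin. If chains are short, a fixed-point argument yields an empirically multicalibrated predictor with few values and few parameters.

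\paragraph{Step 2: Chains are short.}
This is the main step (Theorem~\ref{thm:chain}). We count the points of the chain through a Gaussian window. A point counts for more when its separating functional varies little across the window, and large windows are penalized. We then choose the best window. Optimality implies that the weighted points are subgaussian and have some variance in every direction, and that the functionals have no common direction. On the other hand, all functionals near the middle of the chain separate the same early points from the same late points, so they do have a common direction. The only way to avoid this contradiction is for one point to carry much of the count, which bounds the length of the chain.

Penalizing the volume of the window would not work, because a best window need not exist. Our penalty measures the window against the integer lattice, and a reverse Minkowski inequality shows that it behaves like volume at the optimum. Some use of integrality is unavoidable, since the theorem is false for real vectors (Remark~\ref{rem:real}).

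\subsection{Additional Related Work}

\paragraph{Multicalibration.}
Later work extends the batch bounds to multilevel properties \cite{LBPK26} and attains the cubic rate with an ERM oracle \cite{Oko26}. Instance-dependent online rates, stated in terms of a threshold complexity, appear in \cite{HMRZ26}. The first inequality in our lower bound proof is a form of the prediction-error bound of \cite{CLNR26a}. Handling distant predictions by thresholds and nearby ones by the all-ones group also appears in \cite{LBPK26}. Two-point hedging and fixed points are standard in calibration; see \cite{FH21,GJNPR22}.

\paragraph{Representing thresholds.}
Alon, Lee, Shraibman and Vempala \cite{ALSV13} place the approximate rank of the $m\times m$ greater-than matrix between orders $\log^2m$ and $\log^3m$. Lemma~\ref{lem:digit} is a version of this known upper bound, in the dyadic style of \cite{GORSS24,CLNR26a}. Fibonacci-type weight recursions like the one in Lemma~\ref{lem:binary} are classical in threshold logic \cite{Mur71}. Choosing a Euclidean structure adapted to a sign representation is an idea of Forster \cite{For02}, although our objective is different.

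\paragraph{Reverse Minkowski inequalities.}
Regev and Stephens-Davidowitz \cite{RS24} proved Dadush's conjecture that a lattice without dense sublattices has few short vectors; see \cite{LRR26} for recent progress. We need a version at a scale independent of the dimension. Appendix~\ref{app:rm} obtains it by running their proof with Pisier's regular ellipsoids \cite{Pis89}, and we claim no novelty for it.

\section{Preliminaries}

Throughout, $0<\eps\le1/32$ and $L=\log_2(1/\eps)$. Other logarithms are natural unless a base is shown, and all implicit constants are universal.

A \emph{randomized predictor} $Q$ assigns to each context $x$ a distribution $Q_x$ on a common finite subset of $[0,1]$. Its bias at the value $v$ on a group $g:\mathcal X\to\{0,1\}$ is
\[
B_P(Q;v,g):=\E[g(X)\,Q_X(v)\,(v-Y)],
\]
so that $\MC_P(Q;G)=\max_{g\in G}\sum_v|B_P(Q;v,g)|$.

\begin{definition}[Minimax sample complexity]
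$\SC(\eps,k)$ is the least $n$ for which some randomized learner has the following guarantee. For every context space $\mathcal X$, every family $G$ of at most $k$ binary groups, and every distribution $P$ on $\mathcal X\times[0,1]$, given $G$ and $n$ i.i.d.\ samples from $P$, it outputs $Q$ with $\MC_P(Q;G)\le\eps$ with probability at least $2/3$.
\end{definition}

The function $\SC(\eps,k)$ is nondecreasing in $k$, and for $k\ge1$,
\begin{equation}\label{eq:trivial}
\Omega(\eps^{-2})\le\SC(\eps,k)\le O(2^k\eps^{-2}).
\end{equation}
The lower bound is mean estimation on one context. For the upper bound, predict the empirical mean on each cell. A cell of mass $p$ that receives $N$ samples contributes at most $p\,\E(N+1)^{-1/2}\le\sqrt{p/n}$ to the expected error. These terms sum to at most $\sqrt{2^k/n}$, and Markov's inequality applies.

\section{Lower Bounds}

We prove two lower bounds, using one reduction and two group families.

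\begin{theorem}[Optimality of the cellwise learner]\label{thm:cells}
If $1\le k\le\log_3(1/\eps)$, then $\SC(\eps,k)=\Theta(2^k\eps^{-2})$.
\end{theorem}

\begin{theorem}[Lower bound with logarithmically many groups]\label{thm:lower}
For every $c\ge2$,
\[
\SC(\eps,\lfloor cL\rfloor)=\Omega\bigl(\eps^{-3+60/\sqrt c}/L\bigr).
\]
\end{theorem}

\subsection{The hard groups: ladders}

\begin{definition}[Ladder]
A \emph{ladder} of length $m$ and weight $W$ is a list $G$ of binary groups on $[m]$, including the all-ones group, together with functions $f_t=\sum_{g\in G}\alpha_g(t)\,g$ for $t=0,\dots,m$ such that
\[
f_t(s)\le-1\ \ (s\le t),\qquad f_t(s)\ge1\ \ (s>t),\qquad \sum_{g\in G}\max_t|\alpha_g(t)|\le W.
\]
\end{definition}

Necessarily $W\ge1$, and an initial segment of a ladder is a ladder of the same weight. In both constructions we take $f_0\equiv1$.

\begin{lemma}[Binary digits]\label{lem:binary}
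For every $r\ge1$ there is a ladder with $r+1$ groups, length $2^{r-1}$ and weight $161\,(3/2)^r$.
\end{lemma}

\begin{proof}
Write $s,t\in\{0,\dots,2^r-1\}$ in binary, with $s_0,t_0$ least significant. The groups are $s\mapsto s_i$ and the all-ones group. Fix $t$, put $h_0\equiv-1$ and $(a_0,b_0)=(2,0)$, and define
\[
\begin{array}{lll}
h_{i+1}(s)=h_i(s)+a_is_i, & (a_{i+1},b_{i+1})=(a_i,\,a_i+b_i), & \text{if }t_i=0,\\[2pt]
h_{i+1}(s)=h_i(s)-b_i(1-s_i), & (a_{i+1},b_{i+1})=(a_i+b_i,\,b_i), & \text{if }t_i=1.
\end{array}
\]
By induction, $1-a_i\le h_i\le b_i-1$. Hence $h_{i+1}(s)$ is at least $1$ if $s_i>t_i$, at most $-1$ if $s_i<t_i$, and equal to $h_i(s)$ otherwise. So $h_r(s)\ge1$ for $s>t$ and $h_r(s)\le-1$ for $s\le t$.

For uniformly random $t$, the recursion gives $\E[a_i+b_i]=2(3/2)^i$. Call $t$ \emph{good} if
\[
a_i+b_i\le A_i:=16\,(3/2)^i(5/4)^{r-i}\qquad\text{for all }0\le i<r.
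\]
By Markov's inequality, $t$ fails to be good with probability at most $\frac18\sum_{j\ge1}(4/5)^j=\frac12$. Take as the domain $2^{r-1}$ good integers, in increasing order. For good $t$, the coefficient of $s_i$ in $h_r$ lies in $[0,A_i]$, and the constant term has magnitude at most $1+\sum_iA_i$. Finally, $\sum_iA_i\le16(3/2)^r\sum_{j\ge1}(5/6)^j=80(3/2)^r$.
\end{proof}

For the second family we first need to compare two digits in a large base.

\begin{lemma}[Comparing one digit]\label{lem:digit}
For every $\ell\ge1$ there are $100\ell^3$ binary groups on $\{0,\dots,2^\ell-1\}$ and, for each $a$ in this set, an affine function $\psi_a$ of the groups such that
\[
\psi_a(a)=0,\qquad \sign(s-a)\,\psi_a(s)\in[1,3]\quad(s\ne a).
\]
Each group has a coefficient of magnitude $1/(25\ell^2)$, and the constant term has magnitude at most $3\ell$.
\end{lemma}

\begin{proof}
Here we read bits starting from the most significant. Let $s_{\le h}$ be the first $h$ bits of $s$, and let $a^{(h)}$ be $a_{\le h}$ with its last bit $a_h$ flipped. Put $N=100\ell^2$. Draw independent uniform signs $\xi_j(z)$ for $j\in[N]$ and binary strings $z$ of length at most $\ell$, and set
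\[
\phi_a(s):=\frac1N\sum_{j=1}^N\sum_{h=1}^\ell(1-2a_h)\,\xi_j(a^{(h)})\,\xi_j(s_{\le h}).
\]
We have $s_{\le h}=a^{(h)}$ exactly when $h$ is the first position where $s$ and $a$ differ. The terms with this $h$, if any, contribute $\sign(s-a)$, where $\sign(0)=0$. The other summands are at most $N\ell$ independent uniform signs. By Hoeffding's inequality, $|\phi_a(s)-\sign(s-a)|>1/4$ with probability at most $2e^{-N/(32\ell)}<4^{-\ell}$. Fix signs for which this happens for no pair $(a,s)$. The groups $(1+\xi_j(s_{\le h}))/2$ and the functions $\psi_a:=2(\phi_a-\phi_a(a))$ have the stated properties.
\end{proof}

\begin{lemma}[Large digits]\label{lem:blocks}
For all $\ell,r\ge1$ there is a ladder with $100\ell^3r+1$ groups, length $2^{\ell r}$ and weight $5\ell\,4^r$.
\end{lemma}

\begin{proof}
Write $s,t\in\{0,\dots,2^{\ell r}-1\}$ in base $2^\ell$, with $s_0,t_0$ least significant. Apply the groups of Lemma~\ref{lem:digit} to each digit, and let $h_t(s):=\sum_{j<r}4^j\psi_{t_j}(s_j)$. Then $h_t(t)=0$. If $j$ is the most significant position where $s$ and $t$ differ, then
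\[
\sign(s-t)\,h_t(s)\ge4^j-3\sum_{i<j}4^i=1.
\]
So $2h_t-1$ is at most $-1$ for $s\le t$ and at least $1$ for $s>t$. The weight is at most $1+2\cdot7\ell\cdot4^r/3\le5\ell\,4^r$.
\end{proof}

\subsection{Ladders force high sample complexity}

\begin{proposition}\label{prop:ladder}
If some ladder has at most $k$ groups, length $m$ and weight $W$, and $mW\eps\le1/32$, then $\SC(\eps,k)=\Omega(m/\eps^2)$.
\end{proposition}

\begin{proof}
By \eqref{eq:trivial} we may assume $m\ge32$. Put $\delta:=4\eps\le1/(8m)$ and $\nu_s:=\frac14+\frac{2s-1}{4m}$. Draw $\theta$ uniformly from $\{\pm1\}^m$. Under $P_\theta$, the context $s$ is uniform on $[m]$ and the label is Bernoulli with mean $\mu_s:=\nu_s+\delta\theta_s$. These means are increasing and lie in $[1/4,3/4]$. Partition $[0,1]$ into intervals $I_1,\dots,I_m$ according to the nearest $\nu_s$. Let $Q$ be the learner's output on $n$ samples.

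\smallskip\noindent\emph{The contexts stay apart.}
For a value $v$, let $t(v):=|\{s:\mu_s\le v\}|$. Then $|v-\mu_s|\le f_{t(v)}(s)(\mu_s-v)$ for every $s$, so
\[
\frac1m\sum_{s,v}Q_s(v)\,|v-\mu_s|\le\sum_{g,v}|\alpha_g(t(v))|\,|B_{P_\theta}(Q;v,g)|\le W\cdot\MC_{P_\theta}(Q;G).
\]
If $v\notin I_s$, then $|v-\mu_s|\ge1/(8m)$. Hence $\MC_{P_\theta}(Q;G)\le\eps$ implies
\begin{equation}\label{eq:apart}
\frac1m\sum_sQ_s(I_s)\ge\frac34.
\end{equation}

\noindent\emph{The signs stay uncertain.}
Given the sample and the learner's seed, the signs $\theta_s$ are independent. Let $r_s$ be their conditional means. The quantity $\E|r_s|$ is the total variation distance between the laws of the sample given $\theta_s=1$ and given $\theta_s=-1$. The KL divergence between Bernoulli laws with means $p,p'\in[1/4,3/4]$ is at most $\frac{16}3(p-p')^2$. Convexity and Pinsker's inequality therefore give $\E|r_s|\le\sqrt{32n\delta^2/(3m)}$. If $n$ is at most a small enough constant times $m/\eps^2$, this is at most $1/40$. Then, with probability at least $9/10$,
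\begin{equation}\label{eq:uncertain}
\frac1m\sum_s|r_s|\le\frac14.
\end{equation}

\noindent\emph{The all-ones group is miscalibrated.}
Conditions \eqref{eq:apart} and \eqref{eq:uncertain} depend only on the sample and the seed. Condition on an outcome satisfying both, so that $Q$ is fixed. Let
\[
b_t:=\sum_{v\in I_t}B_{P_\theta}(Q;v,1),\qquad \Xi:=\sum_t|b_t|\le\MC_{P_\theta}(Q;G).
\]
Each $b_t$ is affine in $\theta$, with coefficient $-\delta Q_s(I_t)/m$ on $\theta_s$. Since $\E|a-\theta_t|\ge1-|r_t|$ for every real $a$, conditioning on the other signs gives
\[
\E\,\Xi\ge\frac\delta m\sum_tQ_t(I_t)(1-|r_t|)\ge\frac\delta2.
\]
Flipping one sign changes $\Xi$ by at most $2\delta/m$, so $\operatorname{Var}\Xi\le\delta^2/m$ by the Efron--Stein inequality. By Chebyshev's inequality, $\Xi\le\eps=\delta/4$ has conditional probability at most $16/m\le1/2$.

Averaged over $\theta$, the learner thus succeeds with probability at most $1/10+1/2<2/3$.
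\end{proof}

\subsection{Proofs of Theorems~\ref{thm:cells} and~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
The upper bound and the case $k\le8$ follow from \eqref{eq:trivial}. For $k\ge9$, use Lemma~\ref{lem:binary} with $r=k-8$. Then $m=2^{k-9}$ and $mW\eps\le81\cdot3^{k-8}\eps\le1/81$, so Proposition~\ref{prop:ladder} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $c<201$ the claim follows from \eqref{eq:trivial}. Otherwise let
\[
\ell:=\min\{\lfloor\sqrt{c/201}\rfloor,\lfloor L\rfloor\},\qquad r:=\lceil L/\ell\rceil\le2L/\ell.
\]
The ladder of Lemma~\ref{lem:blocks} has at most $201\ell^2L\le cL$ groups, length at least $1/\eps$, and weight $W\le20\ell\,\eps^{-2/\ell}$. Keep its first $\lfloor1/(32W\eps)\rfloor$ points. Proposition~\ref{prop:ladder}, or \eqref{eq:trivial} if no point remains, gives
\[
\SC(\eps,\lfloor cL\rfloor)=\Omega(\eps^{-3}/W)=\Omega(\eps^{-3+2/\ell}/L).
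\]
If $\ell=\lfloor L\rfloor$, then $\eps^{2/\ell}\ge1/16$. Otherwise $2/\ell\le60/\sqrt c$.
\end{proof}

\section{Upper Bounds}

We now show that no construction reaches the cubic exponent with $O(L)$ groups.

\begin{theorem}[Upper bound with logarithmically many groups]\label{thm:upper}
There is a universal constant $C$ such that, for every $c\ge2$,
\[
\SC(\eps,\lfloor cL\rfloor)\le(cL)^C\,\eps^{-3+1/(Cc^2\log^4c)}.
\]
\end{theorem}

\begin{corollary}[Threshold for the cubic exponent]\label{cor:threshold}
Let $1\le k(\eps)\le\eps^{-O(1)}$. As $\eps\to0$, we have $\SC(\eps,k(\eps))=\eps^{-3+o(1)}$ if and only if $k(\eps)/\log(1/\eps)\to\infty$.
\end{corollary}

\begin{proof}
If the ratio tends to infinity, combine Theorem~\ref{thm:lower} with the bound $\SC(\eps,k)=\widetilde O(\eps^{-3}\log(2k))$ of \cite{CLNR26a}. Otherwise the ratio is bounded along some sequence $\eps\to0$, and Theorem~\ref{thm:upper} applies along that sequence with a fixed $c$.
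\end{proof}

The proof of Theorem~\ref{thm:upper} rests on a geometric statement about the cube.

\begin{definition}[Chain]
A \emph{chain} of length $m$ and margin $\gamma>0$ consists of points $x_1,\dots,x_m\in\{0,1\}^k$ and affine functions $f_t(x)=\ip{w_t}{x}+b_t$ with $\|w_t\|_2\le1$ such that
\[
f_t(x_s)\le0\ \ (s<t),\qquad f_t(x_t)\ge\gamma,\qquad f_t(x_s)\ge0\ \ (s>t).
\]
The points of a chain are distinct. Let $\ch(k,\gamma)$ be the greatest length of a chain.
\end{definition}

\begin{theorem}[Long chains have small margin]\label{thm:chain}
There is a universal constant $C_1\ge1$ such that, for all $k\ge1$, $\gamma\in(0,1]$ and $\lambda\in(0,1/2]$,
\[
\log\ch(k,\gamma)\le C_1\,k\,\lambda\log\frac1\lambda+C_1\,\frac{\log^2(1/\lambda)}{\lambda^2}\,\log\frac{k}{\lambda\gamma}.
\]
In particular, a chain of length $2^{\Omega(k)}$ has margin $2^{-\Omega(k)}$.
\end{theorem}

Section~\ref{sec:learner} bounds the sample complexity in terms of $\ch$. Sections~\ref{sec:window} and~\ref{sec:atom} prove Theorem~\ref{thm:chain}, and Section~\ref{sec:finish} combines the two.

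\subsection{Short chains imply low sample complexity}\label{sec:learner}

\begin{proposition}\label{prop:learner}
Let $K,M\ge1$ be integers with $KM\ge6k/\eps$, and let
\[
N:=K+1+M\min\{K,\ch(k,1/M)\}.
\]
Then $\SC(\eps,k)=O\bigl(Nk\log(KM)/\eps^2\bigr)$, by a learner whose output takes at most $N$ values.
\end{proposition}

\begin{proof}
Replace each context by its vector $x\in\{0,1\}^k$ of group memberships, and each label $Y$ by a Bernoulli variable with mean $Y$. This preserves the population biases of every predictor that depends only on $x$.

Put $\eta:=1/(KM)$ and $\mathcal V:=\{0,\eta,\dots,1\}$. Call the multiples of $1/K$ \emph{coarse}, and call $[(i-1)/K,i/K]$ \emph{interval $i$}. For $H\subseteq[K]$, let $\mathcal V_H$ consist of the coarse values and the values of $\mathcal V$ in the intervals indexed by $H$.

\smallskip\noindent\emph{Responding to a test.}
A \emph{test} is an array $w=(w_v)_{v\in\mathcal V}$ with $w_v\in[-1,1]^k$. At a context $x$ it has scores $a_v:=\ip{w_v}{x}\in[-k,k]$. Its \emph{payoff} against a distribution $Q_x$ and a label $y$ is $\sum_vQ_x(v)\,a_v(v-y)$.

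Suppose $v<v'$, $a_va_{v'}\le0$ and $a_{v'}\ne0$. To \emph{hedge} between $v$ and $v'$ is to predict them with probabilities proportional to $|a_{v'}|$ and $|a_v|$, respectively. For every $y$ the payoff is then
\[
\frac{|a_v|}{|a_v|+|a_{v'}|}\,a_{v'}\,(v'-v).
\]
Define $Q^w_x$ by the first of the following rules that applies, always making the leftmost choice.
\begin{enumerate}
\item If some coarse $v$ has $|a_v|\le k\eta$, predict $v$.
\item If $a_0>0$, predict $0$. If $a_1<0$, predict $1$.
\item If some coarse $v<v'$ have $a_v>0>a_{v'}$, hedge between them.
\end{enumerate}
If none of these applies, there is a unique $i\in[K]$ such that the coarse scores are below $-k\eta$ to the left of $i/K$, and above $k\eta$ from $i/K$ onward.
\begin{enumerate}\setcounter{enumi}{3}
\item If $a_{i/K}<2k/M$, hedge between $(i-1)/K$ and $i/K$.
\item Otherwise, say that $x$ \emph{opens} interval $i$. Hedge between consecutive values $v<v'$ of $\mathcal V$ in this interval with $a_v\le0<a_{v'}$.
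\end{enumerate}
In every case the payoff is at most $2k\eta$. Let $H(w)$ be the set of intervals opened by some $x\in\{0,1\}^k$. If $H(w)\subseteq H$, then $Q^w$ is supported on $\mathcal V_H$ and is determined by $(w_v)_{v\in\mathcal V_H}$.

To make the response continuous, round each entry of $w$ independently and without bias to a neighboring multiple of $\eta$. Call the result $\tilde w$, and put $\bar Q^w:=\E\,Q^{\tilde w}$. The rounding probabilities are continuous in $w$, so $\bar Q^w$ is too. Rounding changes each score by at most $k\eta$. Hence the payoff of $w$ against $\bar Q^w$ is at most $3k\eta\le\eps/2$ at every $(x,y)$.

\smallskip\noindent\emph{Few intervals are opened.}
Let $\bar H(w)=\{i_1>\dots>i_m\}$ be the union of $H(\tilde w)$ over the possible roundings of $w$. Choose a point $x_s$ that opens $i_s$ under some rounding. Then $\ip{w_{j/K}}{x_s}$ is nonpositive for $j<i_s$, nonnegative for $j>i_s$, and at least $2k/M-k\eta\ge k/M$ for $j=i_s$. So the points $x_s$ and the functions $f_t(x):=\ip{w_{i_t/K}}{x}/k$ form a chain of margin $1/M$. It follows that $|\mathcal V_{\bar H(w)}|\le N$.

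\smallskip\noindent\emph{The learner.}
Let $\widehat B(w)\in\R^{\mathcal V\times[k]}$ be the array of empirical biases of $\bar Q^w$. By Brouwer's theorem, the map that sends $w$ to $w+\widehat B(w)$, clipped entrywise to $[-1,1]$, has a fixed point $w$. The learner outputs $\bar Q^w$. At a fixed point, $w$ equals the sign of $\widehat B(w)$ wherever the latter is nonzero. Thus $\|\widehat B(w)\|_1=\ip{w}{\widehat B(w)}$. This is the average payoff on the sample, so it is at most $\eps/2$.

\smallskip\noindent\emph{Generalization.}
Consider the functions
\[
(x,y)\mapsto x_g\sum_{v\in\mathcal V_H}\sigma_v\,Q^{\tilde w}_x(v)\,(v-y)\ \in[-1,1],
\]
where $|\mathcal V_H|\le N$, the test $\tilde w$ has entries in $\eta\Z$ and $H(\tilde w)\subseteq H$, $g\in[k]$, and $\sigma\in\{\pm1\}^{\mathcal V_H}$. There are at most $2^K(2/\eta+1)^{kN}k\,2^N$ of them. With the stated number of samples, Hoeffding's inequality shows that with probability at least $2/3$ all their empirical means are within $\eps/2$ of their expectations. On this event, take $H=\bar H(w)$, average over the roundings of $w$, and then maximize over $g$ and $\sigma$. This gives $\MC_P(\bar Q^w;G)\le\|\widehat B(w)\|_1+\eps/2\le\eps$.
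\end{proof}

\subsection{The optimal Gaussian window of a chain}\label{sec:window}

\paragraph{Lattice primitives.}
The determinant of a lattice in a Euclidean space is its covolume in its own span, with $\det\{0\}=1$. Sublattices may have any rank, and only finitely many have determinant below a given bound. A sublattice $\Lambda'\subseteq\Lambda$ is \emph{primitive} if $\Lambda'=\Lambda\cap\operatorname{span}\Lambda'$. In that case $\Lambda/\Lambda'$ denotes the projection of $\Lambda$ orthogonally to $\Lambda'$, which is a lattice of determinant $\det\Lambda/\det\Lambda'$. The next lemma is proved in Appendix~\ref{app:rm}.

\begin{lemma}[Reverse Minkowski at constant scale]\label{lem:rm}
There is a universal $C_0\ge1$ with the following property. Let $\lambda\in(0,1/2]$ and $R:=C_0/\lambda^2$. Let $\Lambda$ be a lattice of rank $j$ all of whose sublattices satisfy $\det\Lambda'\ge R^{\rank\Lambda'}$. Then, for every $y_0\in\operatorname{span}\Lambda$,
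\[
\sum_{y\in y_0+\Lambda}e^{-|y|^2/2}\le e^{\lambda j/2}.
\]
\end{lemma}

\paragraph{Windows and their values.}
Fix a chain of length $m\ge1$ and margin $\gamma\le1$, and fix $\lambda\in(0,1/2]$. Take $R$ from Lemma~\ref{lem:rm}, and set
\begin{equation}\label{eq:params}
h:=\sqrt{8\log\frac{10}\lambda},\quad
\beta:=\frac{\lambda}{8h},\quad
\delta:=\frac{\beta^2}4,\quad
q:=\frac{72}{\beta^2}\log\frac3\delta,\quad
\tau:=\frac\gamma2\sqrt{\frac\delta k}.
\end{equation}

\begin{definition}[Window]
A \emph{window} consists of the affine hull $A$ of a nonempty set of chain points, a center $z\in A$, and an arbitrary Euclidean norm $|\cdot|$ on $V:=A-z$. Let $d:=\dim V$ and $\Lambda:=V\cap\Z^k$, a lattice of rank $d$. Let $|w_t|$ be the dual norm of the linear part of $f_t$ restricted to $V$. With determinants computed in $|\cdot|$, put
\[
\Phi:=\max_{\Lambda'\subseteq\Lambda}\log\frac{R^{\rank\Lambda'}}{\det\Lambda'},\qquad
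\omega_t:=\frac{e^{-\lambda(d+\Phi)}\,e^{-|x_t-z|^2/2}}{(|w_t|^2+\tau^2)^{q}}\quad(x_t\in A).
\]
The \emph{value} of the window is $\sum_{t:\,x_t\in A}\omega_t$. Let $Z$ be the supremum of the values of all windows.
\end{definition}

Since $\Phi\ge0$, we have $\omega_t\le\tau^{-2q}$ and $0<Z<\infty$. Increasing the norm cannot increase $\Phi$. If two norms are within a factor $e^a$ of each other, every term in the maximum changes by at most $ka$. In particular, $\Phi$ is continuous in the norm.

\begin{lemma}[Slices are light]\label{lem:slice}
In any window, let $U\subseteq V$ be a subspace of codimension $j$, and let $y\in V$ be orthogonal to $U$. Then
\[
\sum_{t:\,x_t\in z+y+U}\omega_t\le e^{-\lambda j-|y|^2/2}\,Z.
\]
\end{lemma}

\begin{proof}
Assume the slice contains chain points, and let $A'$ be their affine hull. Form a new window on $A'$ with the restricted norm, centered at the orthogonal projection $z'$ of $z$ onto $A'$. The dimension drops by at least $j$, and neither $\Phi$ nor any $|w_t|$ increases. For $x_t\in A'$,
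\[
|x_t-z|^2=|x_t-z'|^2+|z'-z|^2\ge|x_t-z'|^2+|y|^2.
\]
So each of these weights grows by a factor of at least $e^{\lambda j+|y|^2/2}$, and the new weights sum to at most $Z$.
\end{proof}

\begin{lemma}[An optimal window exists]\label{lem:exists}
Some window has value $Z$.
\end{lemma}

\begin{proof}
Take windows with values tending to $Z$. Passing to a subsequence, we may assume that $A$ is fixed and that, for each $x_t\in A$, the distance $|x_t-z|$ is bounded or tends to infinity. Points of the second kind have $\omega_t\to0$. If the points of the first kind did not affinely span $A$, Lemma~\ref{lem:slice} would give $Z\le e^{-\lambda}Z$. So they span $A$, and the norms are bounded on a fixed basis of $V$ formed from their differences.

The values do not tend to zero, so $\Phi$ is bounded. As $\Phi\ge\log(R^d/\det\Lambda)$, the determinant of $\Lambda$ is bounded away from zero. The norms therefore stay in a compact set of positive definite forms, and the centers stay bounded. A limit point has value $Z$ by continuity.
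\end{proof}

From now on, fix an optimal window. The next lemma says that near it, $\Phi$ is the logarithm of the volume of the unit ball, up to an additive constant.

\begin{lemma}[The penalty is locally a volume]\label{lem:volume}
For all norms on $V$ sufficiently close to the optimal one, $\Phi=\log(R^d/\det\Lambda)$.
\end{lemma}

\begin{proof}
Let $\Lambda'$ attain the maximum defining $\Phi$ in the optimal window. It is primitive, since otherwise $\Lambda\cap\operatorname{span}\Lambda'$ would do better. Suppose $\Lambda'\ne\Lambda$, so that $U:=\operatorname{span}\Lambda'$ has codimension $j\ge1$.

The preimage in $\Lambda$ of a sublattice $\Gamma\subseteq\Lambda/\Lambda'$ has rank $\rank\Lambda'+\rank\Gamma$ and determinant $\det\Lambda'\det\Gamma$. Maximality thus gives $\det\Gamma\ge R^{\rank\Gamma}$, so Lemma~\ref{lem:rm} applies to $\Lambda/\Lambda'$. Differences of chain points in $A$ belong to $\Lambda$. Hence the projections of the vectors $x_t-z$ orthogonally to $U$ lie in one translate of $\Lambda/\Lambda'$. Summing Lemma~\ref{lem:slice} over this translate gives $Z\le e^{-\lambda j}e^{\lambda j/2}Z$, a contradiction.

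So $\Lambda$ is the unique maximizer. Only finitely many sublattices come within $1$ of the maximum, so all others fall short of it by a fixed positive amount. A small change of norm preserves this.
\end{proof}

\subsection{The optimal window has a heavy point}\label{sec:atom}

In the next two lemmas, inner products are those of the optimal window, and $w_t$ denotes the vector of $V$ that represents the linear part of $f_t$ on $V$. Its length is $|w_t|$. Let $T$ be a random index with $\Pbb(T=t)=\omega_t/Z$ for $x_t\in A$, and put
\[
\Delta:=x_T-z,\qquad \Delta_u:=\ip{u}{\Delta},\qquad \hat w_t:=\frac{w_t}{\sqrt{|w_t|^2+\tau^2}}.
\]

\begin{lemma}[Consequences of optimality]\label{lem:optimal}
For every unit vector $u\in V$:
\begin{enumerate}
\item[(a)] $\E\Delta_u=0$, $\E\Delta_u^2\le1$, and $\E e^{\Delta_u^2/4}\le\sqrt2$;
\item[(b)] $\E|\Delta_u|\ge4\beta$;
\item[(c)] $\E\exp\bigl(q\ip{u}{\hat w_T}^2/6\bigr)\le2$.
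\end{enumerate}
\end{lemma}

\begin{proof}
(a) Moving the center to $z+au$ multiplies the value by $\E e^{a\Delta_u-a^2/2}$. Hence $\E e^{a\Delta_u}\le e^{a^2/2}$ for all real $a$. Expanding at $a=0$ gives the first two claims. Averaging over a centered Gaussian $a$ of variance $1/2$ gives the third.

For the other parts, take $a>0$ and replace the squared norm of $y\in V$ by $|y|^2+a\ip uy^2$. This multiplies $\det\Lambda$ by $\sqrt{1+a}$, does not increase $\Phi$, and replaces $|w_t|^2$ by $|w_t|^2-\frac a{1+a}\ip u{w_t}^2$.

(b) For small $a$, optimality and Lemma~\ref{lem:volume} give $(1+a)^{\lambda/2}\,\E e^{-a\Delta_u^2/2}\le1$. Differentiating at $a=0$ yields $\E\Delta_u^2\ge\lambda$. Since $y^2\le3e^{y^2/8}$ for all real $y$, splitting at $|\Delta_u|=h$ gives
\[
\lambda\le\E\Delta_u^2\le h\,\E|\Delta_u|+3e^{-h^2/8}\,\E e^{\Delta_u^2/4}\le h\,\E|\Delta_u|+\frac\lambda2.
\]
Thus $\E|\Delta_u|\ge\lambda/(2h)=4\beta$.

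(c) Take $a=1$ and write $S:=\ip u{\hat w_T}^2$. Optimality gives
\[
\E e^{(qS-\Delta_u^2)/2}\le\E\bigl[(1-S/2)^{-q}e^{-\Delta_u^2/2}\bigr]\le1.
\]
By H\"older's inequality, $\E e^{qS/6}\le\bigl(\E e^{(qS-\Delta_u^2)/2}\bigr)^{1/3}\bigl(\E e^{\Delta_u^2/4}\bigr)^{2/3}\le2$.
\end{proof}

We have not yet used the sign conditions that define a chain. They enter now.

\begin{lemma}[A heavy point]\label{lem:atom}
Some index $t$ has $\Pbb(T=t)>\delta$.
\end{lemma}

\begin{proof}
Suppose every index has probability at most $\delta$. In particular $d\ge1$. We consider only indices with $x_t\in A$, and call $t$ \emph{active} if $|w_t|\ge\tau$.

\smallskip\noindent\emph{Most indices are active.}
If $t$ is inactive and $s<t$, then $\gamma\le f_t(x_t)-f_t(x_s)\le\tau|x_t-x_s|$. So at most one inactive point lies in the open ball of radius $\gamma/(2\tau)$ about $z$. By Lemma~\ref{lem:optimal}(a), $\E|\Delta|^2\le k$, so the mass outside this ball is at most $4k\tau^2/\gamma^2=\delta$. The inactive indices therefore have mass at most $2\delta$.

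\smallskip\noindent\emph{The middle functionals share a direction.}
Let $J^-$ be the shortest initial segment of indices with mass at least $1/3$. Let $J$ be the shortest segment following it with mass at least $3\delta$, and let $J^+$ be the rest. Then $J$ has mass at most $4\delta$, and $J^+$ has mass at least $2/3-5\delta\ge1/3$. Define
\[
D:=\E[\Delta\mid T\in J^+]-\E[\Delta\mid T\in J^-].
\]
By Cauchy--Schwarz and Lemma~\ref{lem:optimal}(a), every unit vector $u$ has
\[
\ip uD^2\le\frac1{\Pbb(T\in J^+)}+\frac1{\Pbb(T\in J^-)}\le6.
\]
Hence $|D|\le\sqrt6$.

Fix an active $t\in J$ and let $u:=w_t/|w_t|$. For some constant $a$ we have $f_t(x_T)/|w_t|=\Delta_u-a$. This is nonpositive on $J^-$ and nonnegative on $J^+$, so
\[
\ip uD=\E\bigl[|\Delta_u-a|\bigm| T\in J^+\bigr]+\E\bigl[|\Delta_u-a|\bigm| T\in J^-\bigr]\ge\E\bigl[|\Delta_u-a|\,\mathbf 1_{T\notin J}\bigr]=:b.
\]
By Cauchy--Schwarz, $\E[|\Delta_u|\mathbf 1_{T\in J}]\le\sqrt{4\delta}=\beta$. Since $\E\Delta_u=0$, it follows that $|\E[\Delta_u\mathbf 1_{T\notin J}]|\le\beta$, and so $|a|\,\Pbb(T\notin J)\le b+\beta$. With Lemma~\ref{lem:optimal}(b),
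\[
4\beta\le\E|\Delta_u|\le\beta+b+|a|\,\Pbb(T\notin J)\le2b+2\beta.
\]
Thus $b\ge\beta$, and $\ip{w_t}{D}\ge\beta|w_t|$ for every active $t\in J$.

\smallskip\noindent\emph{This contradicts optimality.}
The active indices in $J$ have mass at least $\delta$, so in particular $D\ne0$. Each of them satisfies $\ip{D/|D|}{\hat w_t}^2\ge\beta^2/12$. Lemma~\ref{lem:optimal}(c) in the direction $D/|D|$ now gives $2\ge\delta\,e^{q\beta^2/72}=3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Lemma~\ref{lem:atom} gives $Z\le\tau^{-2q}/\delta$. For a lower bound on $Z$, take the window on the affine hull of the whole chain, with center $x_1$ and norm $\sqrt\lambda\,\|\cdot\|_2$. There $|x_t-z|^2\le\lambda k$ and $|w_t|^2+\tau^2\le2/\lambda$. Linearly independent integer vectors have standard Gram determinant at least $1$. Hence every sublattice has $\det\Lambda'\ge\lambda^{\rank\Lambda'/2}$, and $\Phi\le k\log(R/\sqrt\lambda)$. Therefore
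\[
Z\ge m\,(\lambda/2)^q\exp\Bigl(-\lambda k\bigl(\tfrac32+\log(R/\sqrt\lambda)\bigr)\Bigr).
\]
Comparing the two bounds,
\[
\log m\le\lambda k\Bigl(\frac32+\log\frac R{\sqrt\lambda}\Bigr)+q\log\frac{8k}{\lambda\delta\gamma^2}+\log\frac1\delta.
\]
Both $\log R$ and $\log(1/\delta)$ are $O(\log(1/\lambda))$, and $q=O(\lambda^{-2}\log^2(1/\lambda))$ by \eqref{eq:params}. The theorem follows.
\end{proof}

\begin{remark}[Integrality is needed]\label{rem:real}
Theorem~\ref{thm:chain} fails for points of $[-1,1]^k$. Write $s,t$ with $r$ digits in base $2^\ell$, now indexed from $1$ starting at the most significant. With $\rho=1/32$, let
\[
F_t(s):=\sum_{i,j}\rho^{i+j}\psi_{t_i}(s_j)-\sum_{i<j}\rho^{i+j}\psi_{s_i}(s_j)-\sum_{i>j}\rho^{i+j}\psi_{t_i}(t_j).
\]
This is an affine function, with linear part of norm $O(1)$, of $100\ell^3+1$ real features of $s$: the middle sum, and $\sum_j\rho^jg(s_j)$ for each group $g$ of Lemma~\ref{lem:digit}. We have $F_t(t)=0$. If $s$ and $t$ first differ at position $p$, all terms with $\min(i,j)<p$ cancel, and
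\[
\sign(s-t)\,F_t(s)\ge\rho^{2p}\bigl(1-6((1-\rho)^{-2}-1)\bigr)\ge\rho^{2r}/2.
\]
Shifting and scaling gives a real chain of length $2^{\ell r}$ and margin $\Omega(2^{-10r})$, in a dimension independent of $r$. For a large fixed $\ell$ and $r\to\infty$, this violates the bound of Theorem~\ref{thm:chain} at $\lambda=1/2$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:finish}

\begin{proof}
Let $k=\lfloor cL\rfloor$ and $\lambda:=1/(C_2c\log c)$. For a large enough universal $C_2$, we have $\lambda\le1/2$, and the first term in Theorem~\ref{thm:chain} is at most $\frac14\log(1/\eps)$. So, for every integer $M\ge1$,
\[
\ch(k,1/M)\le\eps^{-1/4}(kM/\lambda)^p,\qquad 1\le p:=C_1\lambda^{-2}\log^2(1/\lambda)=O(c^2\log^4c).
\]
Put $M_0:=(\lambda/k)\,\eps^{-1/(4p)}$, and apply Proposition~\ref{prop:learner} with $M:=\max\{1,\lfloor M_0\rfloor\}$ and $K:=\lceil6k/(\eps M)\rceil$. Note that $M\le\eps^{-1/4}$ and $M\ge M_0/2$.

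If $M=1$, then $N\le2K+1$. Otherwise $M\le M_0$, so $\ch(k,1/M)\le\eps^{-1/2}$ and
\[
M\,\ch(k,1/M)\le\eps^{-3/4}\le1/(\eps M)\le K.
\]
In both cases $N=O(k/(\eps M_0))$. Therefore
\[
\SC(\eps,k)=O\bigl(k^3\lambda^{-1}\log(k/\eps)\,\eps^{-3+1/(4p)}\bigr),
\]
which has the claimed form.
\end{proof}

\section{Discussion and Open Problems}

The cubic lower bound of \cite{CLNR26a} holds, at the level of the exponent, with any superlogarithmic number of binary groups and with no logarithmic number. We have not determined how fast the exponent approaches $3$ at $k=c\log_2(1/\eps)$: the deficit lies between $\widetilde\Omega(c^{-2})$ and $O(c^{-1/2})$. The matching geometric question concerns the longest chain in $\{0,1\}^k$ with inverse-polynomial margin. Lemma~\ref{lem:blocks} and Theorem~\ref{thm:chain} place its length between $\exp(\Omega(k^{1/3}))$ and $\exp(\widetilde O(k^{2/3}))$.

A second question is exactly where the cellwise learner stops being optimal. Let $c^*$ be the supremum of the constants $c$ for which $\SC(\eps,\lfloor cL\rfloor)=\eps^{-2-c+o(1)}$. Theorems~\ref{thm:cells} and~\ref{thm:upper} give $\log_32\le c^*<1$.

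Finally, our learner is randomized and solves a fixed-point problem, and we make no claim about its running time. It would be interesting to reach a subcubic rate for logarithmically many groups in time polynomial in $1/\eps$.

\appendix

\section{Reverse Minkowski at Constant Scale}\label{app:rm}

Call a lattice \emph{weakly stable} if all its sublattices have determinant at least $1$, and \emph{stable} if in addition its own determinant is $1$. Let $\Vor(\Lambda)$ be its Voronoi cell, a symmetric convex body of volume $\det\Lambda$ in $\operatorname{span}\Lambda$. Let $\mathcal N_\sigma$ be the centered Gaussian measure with covariance $\sigma^2I$ on this span, and put $v_\sigma(\Lambda):=\mathcal N_\sigma(\Vor(\Lambda))$. We use the following facts from \cite[Sections 2--4]{RS24}, which hold for every $\sigma>0$.

\begin{enumerate}
\item[(F1)] $\sum_{y\in\Lambda}e^{-|y|^2/(2\sigma^2)}\le1/v_\sigma(\Lambda)$.
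\item[(F2)] If $\Lambda'\subseteq\Lambda$ is primitive, then $v_\sigma(\Lambda)\ge v_\sigma(\Lambda')\,v_\sigma(\Lambda/\Lambda')$.
\item[(F3)] A weakly stable lattice has a filtration by primitive sublattices whose successive quotients are stable lattices dilated by factors of at least $1$.
\item[(F4)] The stable lattices form a compact subset of the determinant-one lattices in $\R^n$. A lattice $\Lambda$ on its boundary has a primitive sublattice $\Lambda'$ with $0<\rank\Lambda'<n$ such that $\Lambda'$ and $\Lambda/\Lambda'$ are stable.
\item[(F5)] The function $v_\sigma$ is continuous. If $\Lambda$ is a local minimum of $v_\sigma$ among determinant-one lattices, then $v_\sigma(\Lambda)\ge\mathcal N_\sigma(A\,\Vor(\Lambda))$ for every $A\in\mathrm{SL}_n(\R)$.
\end{enumerate}
Fact (F5) combines two results. The gradient formula of \cite[Section 3]{RS24} shows that $\int_{\Vor(\Lambda)}xx^{\top}d\mathcal N_\sigma$ is a multiple of the identity at a local minimum. Bobkov's theorem \cite{Bob11}, which rests on \cite{CFM04}, says that a symmetric convex body with this property has the largest Gaussian measure among its images under $\mathrm{SL}_n(\R)$.

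We also use Pisier's theorem on regular ellipsoids \cite[Chapter 7]{Pis89}.
\begin{enumerate}
\item[(F6)] There is a universal $C_3$ such that every symmetric convex body $K\subset\R^n$ has a centered ellipsoid $\mathcal E$ with the following property. For every $t\ge1$, the body $K$ is covered by at most $e^{C_3n/t}$ translates of $t\mathcal E$, and $\mathcal E$ is covered by at most $e^{C_3n/t}$ translates of $tK$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:rm}]
Let $K\subset\R^n$ be a symmetric convex body of volume $1$. Choose $A\in\mathrm{SL}_n(\R)$ that maps its ellipsoid $\mathcal E$ to a ball, of radius $r$. The unit ball has volume at most $(2\pi e/n)^{n/2}$. So (F6) with $t=1$ gives $r\ge c_0\sqrt n$ for a universal $c_0\in(0,1)$.

Let $\sigma\le c_0^2/2$. By Markov's inequality, the ball of radius $r\sqrt\sigma$ has $\mathcal N_\sigma$-measure at least $1-\sigma/c_0^2\ge e^{-2\sigma/c_0^2}$. By (F6) with $t=\sigma^{-1/2}$, this ball is covered by at most $e^{C_3n\sqrt\sigma}$ translates of $AK$. By Anderson's inequality, each translate has measure at most $\mathcal N_\sigma(AK)$. Hence, for a universal $C_4$,
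\begin{equation}\label{eq:position}
\mathcal N_\sigma(AK)\ge e^{-C_4n\sqrt\sigma}.
\end{equation}

We show by induction on $n$ that every stable lattice of rank $n$ has $v_\sigma(\Lambda)\ge e^{-C_4n\sqrt\sigma}$. Take a minimizer of $v_\sigma$ over the stable lattices. If it is an interior point, as it is for $n=1$, apply (F5) and \eqref{eq:position} with $K=\Vor(\Lambda)$. If it is a boundary point, apply (F4), (F2) and the induction hypothesis.

Dilating a lattice enlarges its Voronoi cell, so (F2) and (F3) extend the bound to weakly stable lattices. In the lemma, $\Lambda/R$ is weakly stable. For $C_0$ large enough we may take $\sigma=1/R$, and (F1) gives
\[
\sum_{y\in\Lambda}e^{-|y|^2/2}\le e^{C_4j/\sqrt R}\le e^{\lambda j/2}.
\]
Finally, the Gaussian has a positive Fourier transform. By Poisson summation, the sum over a translate of $\Lambda$ is therefore at most the sum over $\Lambda$.
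\end{proof}

\end{document}
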